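# The Radius of Convergence of Inexact Newton-Like-Iterative Methods as the Forcing Bound Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study inexact Newton-like-iterative methods with forcing bound $v<1$ in real Banach spaces, for twice differentiable operators whose second derivative is continuous at a regular zero. If $R(v)$ is the true radius of convergence over all admissible splittings, we show that $(1-v)/R(v)$ tends to a number $\kappa$ as $v\to1$, and we give an explicit radius with the same limit. The number $\kappa$ is a maximal cycle mean of the normalized second derivative on the unit sphere. Earlier radii contain the norm $b\ge\kappa$ of that derivative instead. In Hilbert space $\kappa\le\sqrt3\,b/2$, and this is sharp in every dimension greater than one. In Hilbert space we also enlarge the majorant radius for every $v\in(0,1)$, provided that $b>0$ and that this radius is not limited by the domain.

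**Keywords**—Banach space, Radius of convergence, Inexact Newton-like method, Second Fréchet derivative, Forcing term, Cycle mean.

## 1. INTRODUCTION

Let $E_1\ne\{0\}$ and $E_2$ be real Banach spaces, and let $F$ map an open subset of $E_1$ into $E_2$. We wish to know from how far a solution $x^*$ of

$$F(x)=0 \tag{1}$$

can be reached by the Newton-like-iterative method

$$x_{i+1}=x_i+s_i^{k_i},\qquad B_is_i^{j+1}=C_is_i^j-F(x_i),\qquad(0\le j<k_i,\ i\ge0). \tag{2}$$

Here $B_i$ and $A_i=B_i-C_i$ are invertible elements of $L(E_1,E_2)$, the $k_i$ are positive integers, and the $s_i^0$ are starting values. The iteration stops if $F(x_i)=0$. With $H_i=B_i^{-1}C_i$ and $z_i=F'(x_i)^{-1}F(x_i)$, the accuracy of a step is measured, as in [1,2], by

$$\gamma_i=\left(1+\|H_i^{k_i}\|\right)\frac{\|[I-A_i^{-1}F'(x_i)]z_i\|}{\|z_i\|}+\|H_i^{k_i}\|\frac{\|s_i^0+z_i\|}{\|z_i\|}. \tag{3}$$

We call the iteration *$v$-admissible* if $\gamma_i\le v<1$ at every step. Bounds $v$ close to one arise when a slowly convergent inner method is applied only a few times.

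Let $U(x^*,\sigma)$ denote an open ball, let $b\ge0$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. We write $F\in P(b,\omega,\sigma)$ if $F(x^*)=0$, $F$ is twice Fréchet differentiable on $U(x^*,\sigma)$, $F'(x^*)$ is invertible, and on that ball

$$\|F'(x^*)^{-1}(F''(x)-F''(x^*))\|\le\omega(\|x-x^*\|),\qquad\|Q\|\le b,\quad\text{where }Q=F'(x^*)^{-1}F''(x^*). \tag{4}$$

The choice $\omega(t)=mt^\lambda$ covers the class $P_\lambda(\sigma)$ of Argyros [1].

Let $R_F(v)$ be the supremum of all $\rho\le\sigma$ such that every $v$-admissible iteration starting in $U(x^*,\rho)$ stays in $U(x^*,\sigma)$, meets no singular point of $F'$, and converges to $x^*$.

Local convergence of inexact Newton methods goes back to [3]. Lower bounds for the radius were obtained under conditions on $F'$ in [2,4–6], under (4) in [1, Theorem 2], and under a general majorant condition in [7]. These results require the error to decrease at each step. The radius of [1], and that of [7] for inexact Newton iterates, never exceed $(1-v)/\|Q\|$ (Remark 1). For $v=0$ such radii are optimal among operators with a given Lipschitz or majorant bound [8,9]. The extremal functions used there are odd, however, and are not twice differentiable at the solution when the majorant has a quadratic term.

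Here we follow the error over many steps. Put $q(x)=\frac12Q(x,x)$. A *norming pair* $(u,\varphi)\in E_1\times E_1^*$ satisfies $\|u\|=\|\varphi\|=\varphi(u)=1$. Define

$$\kappa(Q)=\sup\ \frac1p\sum_{j=1}^p\varphi_j\big(q(u_{j-1})-q(u_j)\big), \tag{5}$$

where the supremum is over all $p\ge1$ and all norming pairs $(u_1,\varphi_1),\dots,(u_p,\varphi_p)$, with $u_0=u_p$.

Theorem 2 gives a radius in which $\kappa(Q)$ replaces $b$ to leading order. Theorem 3 shows that it is asymptotically exact for each individual operator with $\omega(0)=0$, in the sense that

$$\lim_{v\to1}\frac{1-v}{R_F(v)}=\kappa(Q). \tag{6}$$

For $Q\ne0$ the gain over $(1-v)/\|Q\|$ therefore tends to $\|Q\|/\kappa(Q)$. This factor is at least $2/\sqrt3$ in Hilbert space and is infinite for scalar equations. For small $v$ the radius of Theorem 2 can be below the majorant radius. Theorem 4 improves the latter for all $v\in(0,1)$ when $E_1$ is a Hilbert space, $b>0$, and the domain is large enough.

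Cycle means are a classical tool [10]. The potential used in Theorem 2 is built as in Rockafellar's theorem on cyclic monotonicity [11], and is known as a sub-action in ergodic optimization [12]. We know of no earlier use of these devices for the radius of method (2).

## 2. CONVERGENCE ANALYSIS

For $t>0$ set

$$\ell(t)=bt+\int_0^t\omega(s)\,ds,\qquad\mu(t)=\frac1t\int_0^ts\,\omega(s)\,ds,\qquad n(t)=\frac{bt/2+\mu(t)}{1-\ell(t)}, \tag{7}$$

where $n$ is defined when $\ell(t)<1$. When also $n(t)<1$, set

$$\eta(t)=\frac{\mu(t)+(\ell(t)-bt)\,n(t)+bt\,n(t)^2/2}{1-n(t)}. \tag{8}$$

These functions are nondecreasing, and so is $n(t)/t$. Note that $\ell(t)<1/2$ implies $n(t)<1$.

We first recall the known result. It is the majorant estimate of [7] for a majorant with second derivative $b+\omega$. It also follows at once from (10) and (13) below.

**THEOREM 1.** *Let $F\in P(b,\omega,\sigma)$ and $0\le v<1$. Let $\delta_0$ be the supremum of all $t\le\sigma$ with $\ell(t)<1$ and $v+(1+v)n(t)<1$. Every $v$-admissible iteration starting in $U(x^*,\delta_0)$ converges to $x^*$, and*

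$$\|x_{i+1}-x^*\|\le\big[v+(1+v)\,n(\|x_i-x^*\|)\big]\,\|x_i-x^*\|,\qquad(i\ge0). \tag{9}$$

**REMARK 1.** For $\omega(t)=mt^\lambda$ we have $\mu(t)=mt^{1+\lambda}/(\lambda+2)$. Theorems 1 and 2 of [1] have $(\lambda+1)(\lambda+2)$ in this denominator, which is incorrect. Indeed, for $F(x)=x-x^3/6$ and $v=0$ they give the radius $\sqrt{3/2}$, while Newton's method has the cycle $\pm\sqrt{6/5}$. Theorem 1 is the corrected statement.

Both the printed and the corrected radius are at most

$$\frac{2(1-v)}{(3-v)\|Q\|}\le\frac{1-v}{\|Q\|}.$$

The same bound holds for the radius of [7, Theorem 4] for inexact Newton iterates, whatever majorant is chosen. The reason is that the derivative of that majorant is convex and must have right slope at least $\|Q\|$ at zero.

The quantities $\gamma_i$ and the iterates do not change if $F,B_i,C_i$ are multiplied by $F'(x^*)^{-1}$. From now on we therefore take $x^*=0$ and $F'(0)=I$, and write

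$$z(x)=F'(x)^{-1}F(x),\qquad N(x)=x-z(x).$$

**LEMMA 1.** *Let $F\in P(b,\omega,\sigma)$, $0<t=\|x\|<\sigma$ and $\ell(t)<1$. Then $F'(x)$ is invertible, $F(x)\neq0$, and*

$$\|N(x)\|\le n(t)t, \tag{10}$$

$$\|N(x)-q(x)\|\le n(t)t-bt^2/2. \tag{11}$$

*If also $n(t)<1$, then*

$$\|N(x)-q(z(x))\|\le\eta(t)\,\|z(x)\|. \tag{12}$$

**PROOF.** Write $F'(x)=I+Q(x,\cdot)+W$ and $F'(x)x-F(x)=q(x)+y$. The mean value inequality and (4) give $\|W\|\le\ell(t)-bt$. Thus $\|F'(x)-I\|\le\ell(t)<1$, so $F'(x)$ is invertible. Moreover $\|F(x)-x\|\le\ell(t)t<t$, so $F(x)\ne0$.

The function $\tau\mapsto F'(\tau x)\tau x-F(\tau x)-\tau^2q(x)$ has derivative $\tau(F''(\tau x)-Q)(x,x)$. Hence $\|y\|\le\mu(t)t$.

With $N=N(x)$ we have $F'(x)N=q(x)+y$, which gives (10). It also gives

$$N-q(x)=y-(F'(x)-I)N,$$

whose norm is at most $\mu(t)t+\ell(t)n(t)t=n(t)t-bt^2/2$. Finally, $q(x-N)=q(x)-Q(x,N)+q(N)$, so

$$N-q(z(x))=y-WN-q(N).$$

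Estimate (12) follows from (10) and $\|z(x)\|\ge(1-n(t))t$. ∎

**LEMMA 2.** *Let $F'(x_i)$ be invertible and $F(x_i)\ne0$. A step (2) with $\gamma_i\le v<1$ satisfies*

$$\|x_{i+1}-N(x_i)\|\le v\,\|z(x_i)\|. \tag{13}$$

*Conversely, every point $x_{i+1}$ satisfying (13) is produced by such a step.*

**PROOF.** The first assertion follows from the identity, used in [1,2],

$$s_i^{k_i}+z_i=(I-H_i^{k_i})[I-A_i^{-1}F'(x_i)]z_i+H_i^{k_i}(s_i^0+z_i).$$

For the converse, the Hahn–Banach theorem provides an operator $H$ of rank at most one with $Hz_i=x_{i+1}-N(x_i)$ and $\|H\|\le v$. Take $A_i=F'(x_i)$, $B_i=A_i(I-H)^{-1}$, $k_i=1$ and $s_i^0=0$. Then $H_i=H$, $\gamma_i=\|H\|$, and $s_i^1=-z_i+Hz_i=x_{i+1}-x_i$. ∎

Since $q$ is even, replacing $(u_j,\varphi_j)$ by $(-u_j,-\varphi_j)$ reverses the sign of the $j$th term in (5) and leaves all other terms unchanged. We use this fact twice below.

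**LEMMA 3.** *Let $\Delta$ be the diameter of the image of the unit sphere under $q$.*

(a) *We have $\Delta/4\le\kappa(Q)\le\Delta\le b$. In particular, $\kappa(Q)=0$ exactly when $q$ is constant on the unit sphere. This is always the case if $E_1=\mathbf R$.*

(b) *If $E_1$ is a Hilbert space, then for all unit vectors $u,w$,*

$$\langle w-u,q(u)\rangle\le\frac{\sqrt3}2\,b+\frac13\big(\langle w,q(w)\rangle-\langle u,q(u)\rangle\big), \tag{14}$$

*and $\kappa(Q)\le\sqrt3\,b/2$. If $\dim E_1\ge2$, equality holds in the last bound for some $Q$ of norm $b$.*

**PROOF.** (a) The upper bounds are clear, because $\|q(u)\|\le b/2$ on the unit sphere. If $q(u)\ne q(w)$, let $(y,\varphi)$ be a norming pair with $y$ in the direction of $q(u)-q(w)$. Consider the cycle $u,y,w,y$, with signs chosen so that all four terms are nonnegative. Its sum is at least

$$|\varphi(q(u)-q(y))|+|\varphi(q(w)-q(y))|\ge\|q(u)-q(w)\|.$$

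(b) Let $\alpha\in[0,\pi]$ be the angle between $u$ and $w$. First,

$$\langle w-u,q(u)\rangle\le b\sin(\alpha/2).$$

Second, $q(u)-q(w)=\frac12Q(u+w,u-w)$ has norm at most $b\sin\alpha$, so

$$\langle w-u,q(u)\rangle\le b\sin\alpha+\langle w,q(w)\rangle-\langle u,q(u)\rangle.$$

Combine these inequalities with weights $2/3$ and $1/3$. The function $(2\sin(\alpha/2)+\sin\alpha)/3$ attains its maximum $\sqrt3/2$ at $\alpha=2\pi/3$, and (14) follows. The sum in (5) equals $\sum_j\langle u_j-u_{j-1},q(u_{j-1})\rangle$, so summing (14) gives the bound on $\kappa(Q)$.

For equality, identify a plane in $E_1$ with $\mathbf C$. Put $Q(x,y)=b\,\bar x\bar y$ on that plane, and extend $Q$ by orthogonal projection. If $u_j=\zeta^ju_0$ with $\zeta=e^{2\pi\mathrm i/3}$, each term of the last sum equals $\frac b2\operatorname{Re}((\zeta-1)u_0^3)$. This is $\sqrt3\,b/2$ for a suitable unit vector $u_0$. ∎

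We can now prove the main convergence result.

**THEOREM 2.** *Let $F\in P(b,\omega,\sigma)$, $\kappa\ge\kappa(Q)$ and $0\le v<1$. Suppose that $0<r\le\sigma$, $\ell(r)<1/2$ and*

$$f(r):=\kappa r\big[1+(b+2\kappa)r+\eta(r)\big]+2\eta(r)<1-v. \tag{15}$$

*Set*

$$\delta=\frac{(1-n(r))\,r}{(1+n(r))(1+\kappa r)},\qquad\theta=1-\frac{1-v-f(r)}{(1+br)(1+\kappa r)}\in[0,1). \tag{16}$$

*Then every $v$-admissible iteration starting in $U(x^*,\delta)$ is well defined, stays in $U(x^*,r)$, and satisfies*

$$\|x_i-x^*\|\le\frac r\delta\,\theta^i\,\|x_0-x^*\|,\qquad(i\ge0). \tag{17}$$

**PROOF.** For a unit vector $u$, define

$$\psi(u)=\sup\sum_{j=1}^p\big[\varphi_j(q(u_{j-1})-q(u_j))-\kappa\big].$$

The supremum is over all $p\ge0$ and all norming pairs $(u_j,\varphi_j)$, with $u_0=u$. The empty sum shows that $\psi\ge0$. Any such chain can be closed by a step to $u$ or to $-u$ whose term in (5) is nonnegative. The resulting cycle has $p+1$ terms, so $\psi\le\kappa$. Prefixing a step to a chain gives the second of the relations

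$$0\le\psi\le\kappa,\qquad\varphi(q(u)-q(w))\le\kappa+\psi(u)-\psi(w), \tag{18}$$

valid for every norming pair $(w,\varphi)$.

Write $n=n(r)$ and $\eta=\eta(r)$. For $0<\|x\|<r$ put

$$V(x)=\|z(x)\|+\|z(x)\|^2\,\psi\big(z(x)/\|z(x)\|\big),$$

and put $V(0)=0$. By (10),

$$(1-n)\|x\|\le\|z(x)\|\le(1+n)\|x\|. \tag{19}$$

If $\|x_0\|<\delta$, then $\|z(x_0)\|<r$, and hence

$$V(x_0)\le(1+\kappa r)(1+n)\|x_0\|<(1-n)r. \tag{20}$$

Assume that $0<\|x_i\|<r$ and $V(x_i)<(1-n)r$. We show that $\|x_{i+1}\|<r$ and $V(x_{i+1})\le\theta V(x_i)$.

Write $z(x_i)=\rho u$ with $\|u\|=1$, so that $\rho<(1-n)r$. By (10), (13) and (19),

$$\|x_{i+1}\|\le\frac{n\rho}{1-n}+v\rho\le\frac\rho{1-n}<r.$$

We may suppose that $x_{i+1}\ne0$. Write $z(x_{i+1})=\rho'w$, where $(w,\varphi)$ is a norming pair. Then $\rho'<(1+n)r$, so $\rho+\rho'<2r$. Apply $\varphi$ to

$$z(x_{i+1})=\big(x_{i+1}-N(x_i)\big)+N(x_i)-N(x_{i+1}).$$

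By (12) and (13),

$$\rho'\le v\rho+\rho^2\varphi(q(u))-\rho'^2\varphi(q(w))+\eta(\rho+\rho'). \tag{21}$$

Introduce

$$X=1+(\rho+\rho')\varphi(q(w))-\eta,\qquad Y=1+(\rho+\rho')\psi(w),\qquad d=\psi(u)-\psi(w).$$

Since $br<1/2$ and $\eta<1/2$, we have

$$0<X\le1+br,\qquad Y\ge1,\qquad|1-X/Y|\le|Y-X|\le(b+2\kappa)r+\eta,\qquad|d|\le\kappa.$$

Rearranging (21) and using (18), we obtain

$$X(\rho'-\rho)\le-(1-v-2\eta)\rho+\rho^2(\kappa+d).$$

On the other hand, $V(x_{i+1})-V(x_i)=Y(\rho'-\rho)-\rho^2d$. Therefore

$$\frac XY\big(V(x_{i+1})-V(x_i)\big)\le-(1-v-2\eta)\rho+\rho^2\Big[\kappa+\Big(1-\frac XY\Big)d\Big]\le-(1-v-f(r))\rho.$$

As $X/Y\le1+br$ and $\rho\ge V(x_i)/(1+\kappa r)$, this gives $V(x_{i+1})\le\theta V(x_i)$.

By induction, $V(x_i)\le\theta^iV(x_0)$ for all $i$. Estimate (17) now follows from (19) and (20). ∎

The errors in Theorem 2 need not decrease at every step. Once an iterate enters $U(x^*,\delta_0)$, estimate (9) applies as well. We next show that the leading constants in (15) cannot be improved.

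**THEOREM 3.** *Assume that $\omega(0)=0$.*

(a) *Formula (6) holds for every $F\in P(b,\omega,\sigma)$.*

(b) *If $E_1=E_2$ is a Hilbert space of dimension at least two and $b>0$, then*

$$\inf_{F\in P(b,\omega,\sigma)}R_F(v)=\Big(\frac2{\sqrt3}+o(1)\Big)\frac{1-v}b,\qquad(v\to1). \tag{22}$$

(c) *If $F\in P(b,\omega,\sigma)$, $\kappa(Q)=0$ and $\omega(t)=mt^\lambda$ with $m>0$ and $0<\lambda\le1$, then*

$$R_F(v)\ge(1+o(1))\Big(\frac{(2+\lambda)(1-v)}{2m}\Big)^{1/(1+\lambda)},\qquad(v\to1). \tag{23}$$

*Asymptotic equality holds for a function on the real line.*

**PROOF.** (a) Since $\omega(0)=0$, we have $\eta(r)=o(r)$ as $r\to0$. Hence $f(r)=\kappa r+o(r)$ and $\delta=r+o(r)$. Take $\kappa=\kappa(Q)$ and any $\kappa'>\kappa$. For $v$ near one, Theorem 2 applies with $r=(1-v)/\kappa'$. Thus

$$\limsup_{v\to1}\frac{1-v}{R_F(v)}\le\kappa(Q).$$

For the reverse inequality we may assume $\kappa(Q)>0$. Let $0<\kappa'<\kappa(Q)$. Choose a periodic sequence of norming pairs such that the numbers

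$$c_j=\varphi_j\big(q(u_{j-1})-q(u_j)\big)$$

have mean $\bar c>\kappa'$. Then $\tau_0=0$, $\tau_{j+1}=\tau_j+c_j-\bar c$ defines a periodic sequence. Put $t=(1-v)/\kappa'$ and

$$x_j=(t+t^2\tau_j)u_j+t^2q(u_{j-1}). \tag{24}$$

By (11), $N(x_j)=t^2q(u_j)+o(t^2)$ as $v\to1$. Consequently

$$\|x_{j+1}-N(x_j)\|=t+t^2\tau_{j+1}+o(t^2),$$

whereas

$$\begin{aligned}v\|z(x_j)\|&\ge(1-\kappa't)\,\varphi_j\big(x_j-N(x_j)\big)\\&=t+t^2(\tau_j+c_j-\kappa')+o(t^2)\\&=t+t^2(\tau_{j+1}+\bar c-\kappa')+o(t^2).\end{aligned}$$

Only finitely many distinct points occur, so (13) holds for all $j$ when $v$ is near one. By Lemma 2, the sequence (24) is a $v$-admissible iteration. It is periodic and nonzero, so $R_F(v)\le\|x_0\|=t+o(t)$. Letting $\kappa'$ increase to $\kappa(Q)$ proves (6).

(b) By Lemma 3, Theorem 2 applies to the whole class with $\kappa=\sqrt3\,b/2$. This gives the lower bound in (22). For the upper bound, apply (a) to $F(x)=x+q(x)$ with the extremal $Q$ of Lemma 3.

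(c) With $\kappa=0$ we have

$$f(r)=2\eta(r)=(1+o(1))\,\frac{2m}{2+\lambda}\,r^{1+\lambda},$$

so Theorem 2 gives (23). For

$$F(x)=x-\frac{m|x|^{1+\lambda}x}{(1+\lambda)(2+\lambda)},\qquad(x\in\mathbf R),$$

we have $Q=0$ and $N(x)=-n(|x|)x$, where $n$ is formed with $b=0$. If $v+(1+v)n(t)=1$, the sequence $(-1)^it$ satisfies (13). This $t$ is asymptotic to the right side of (23). ∎

**REMARK 2.** The radius $R_F(v)$ is the worst case over all splittings allowed by $\gamma_i\le v$, which is the hypothesis of [1, Theorem 2]. A particular splitting may converge from a larger ball.

We finally treat forcing bounds that are not close to one. Let $b>0$, and let $T$ be the solution of $\ell(T)=1$. Define

$$h(t)=\frac{1-v-(1+v)n(t)}t,\quad(0<t<T),\qquad G(y)=y+h(1/y),\quad(y>1/T).$$

The function $h$ decreases strictly from $+\infty$ to $-\infty$, and $G$ is an increasing bijection onto $\mathbf R$. If $\delta_0<\sigma$, then $\delta_0$ is the zero of $h$.

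**THEOREM 4.** *Let $E_1$ be a Hilbert space, $F\in P(b,\omega,\sigma)$, $b>0$, $0<v<1$ and $\delta_0<\sigma$. Put $g=(1-\sqrt3/2)b$. Choose $r\in(\delta_0,T)$ with $r\le\sigma$ and*

$$h(r)+\xi g\ge0,\qquad\text{where }\xi=\frac v{1+br/2}; \tag{25}$$

*every $r>\delta_0$ close enough to $\delta_0$ qualifies. Define $\delta_1$ by $G(G(G(1/\delta_1)))=1/r$. Then $\delta_0<\delta_1<r$, and every $v$-admissible iteration starting in $U(x^*,\delta_1)$ stays in $U(x^*,r)$ and converges to $x^*$.*

**PROOF.** The map $G$ fixes $1/\delta_0$ and satisfies $G(y)<y$ to the left of that point. Hence $G^{-1}$ sends each $y\in(1/T,1/\delta_0)$ into $(y,1/\delta_0)$, and $\delta_0<\delta_1<r$.

We may assume that no iterate is zero. Write $x_i=t_iu_i$ with $\|u_i\|=1$, and put

$$\alpha_i=\frac b2-\langle u_{i+1},q(u_i)\rangle\ge0,\qquad\beta_i=\frac b2+\langle u_i,q(u_i)\rangle\ge0.$$

By (14), and because $3g>b/3$,

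$$S_i:=\sum_{j<i}(\alpha_j+\beta_j)\ge\max\{0,\,ig-b/3\}\ge D_i:=\max\{i-3,0\}\,g. \tag{26}$$

Suppose that $t=t_i<r$. By (11) and (13),

$$\|x_{i+1}-q(x_i)\|\le v\|x_i-q(x_i)\|+(1+v)\big(n(t)t-bt^2/2\big).$$

The left side is at least $t_{i+1}-bt^2/2+t^2\alpha_i$. Also $\|x_i-q(x_i)\|^2\le(t+bt^2/2)^2-2t^3\beta_i$, so

$$\|x_i-q(x_i)\|\le t+\frac{bt^2}2-\frac{t^2\beta_i}{1+bt/2}.$$

It follows that $t_{i+1}/t\le1-th(t)-\xi t(\alpha_i+\beta_i)$. Put $y_i=1/t_i$. Since $1/s\ge2-s$ for $s>0$, we obtain

$$y_{i+1}\ge G(y_i)+\xi(\alpha_i+\beta_i). \tag{27}$$

Define $\bar y_0=1/\delta_1$, $\bar y_{i+1}=G(\bar y_i)$ for $i<3$, and $\bar y_i=1/r$ for $i\ge3$. Then $\bar y_i\ge1/r$, and (25) gives

$$\bar y_{i+1}\le G(\bar y_i)+\xi(D_{i+1}-D_i). \tag{28}$$

Let $e_i=y_i-\bar y_i-\xi(S_i-D_i)$, so that $e_0>0$. If $e_i>0$, then $y_i>\bar y_i\ge1/r$ by (26), and (27) applies. The function $G(y)-(2-v)y$ is nondecreasing, because $n(t)/t$ is. Subtracting (28) from (27) therefore yields

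$$e_{i+1}\ge(2-v)(y_i-\bar y_i)-\xi(S_i-D_i)\ge(2-v)e_i.$$

Thus $1/t_i\ge1/r+(2-v)^ie_0$ for all $i\ge0$, which proves the theorem. ∎

## 3. APPLICATIONS

The number $\kappa(Q)$ depends only on the first two derivatives at the solution. For the operators of [1] that satisfy an autonomous equation $F'(x)=\Phi(F(x))$, these derivatives are determined by $\Phi(0)$ and $\Phi'(0)$. Hence $\kappa(Q)$, or one of its bounds from Lemma 3, can be found without knowing $x^*$.

**EXAMPLE 1.** Consider the test equation of [1], namely $F(x)=e^x-1$ on $(-1,1)$, with $b=1$ and $\omega(t)=et$. Here $\kappa(Q)=0$. The radius $\delta_0$ is at most $1-v$, while (23) gives

$$R_F(v)\ge(1+o(1))\sqrt{\frac{3(1-v)}{2e}}.$$

For $v=0.99$, condition (15) holds with $r=0.069$. We obtain $\delta>0.063$, against $\delta_0<0.01$.

**EXAMPLE 2.** On $\mathbf R^2$ let

$$F(x)=\Big(x^{(1)}+\tfrac12(x^{(2)})^2,\ x^{(2)}+\tfrac12(x^{(1)})^2\Big).$$

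In both the $1$-norm and the Euclidean norm we have $\|Q\|=b=1$ and $\omega=0$. For $\sigma=1$ this gives $\delta_0=2(1-v)/(3-v)$ in both norms.

In the $1$-norm, the cycle $(1,0),(0,1)$ with the functionals $(1,-1),(-1,1)$ gives $\kappa(Q)=1$. Theorem 1 is then asymptotically exact, so the factor $2/\sqrt3$ does not extend to all Banach spaces.

In the Euclidean norm, put $a_u=(u^{(1)})^2-(u^{(2)})^2$ and $y_u=2|u^{(1)}u^{(2)}|$ for a unit vector $u$, so that $a_u^2+y_u^2=1$. With $c=\sqrt{3/2}$,

$$\begin{aligned}\langle w,q(u)-q(w)\rangle&=\tfrac14(a_u-a_w)(w^{(2)}-w^{(1)})\\&\le\tfrac14(|a_u|+|a_w|)\sqrt{1+y_w}\\&\le\tfrac18\big[c(a_u^2+a_w^2)+2(1+y_w)/c\big].\end{aligned}$$

Averaging over a cycle gives

$$\kappa(Q)\le\tfrac14\max_y\big[c(1-y^2)+(1+y)/c\big]=\sqrt{8/27}.$$

Equality holds for a cycle of two vectors with $a=\pm\sqrt8/3$ and coordinates of suitable signs. By Theorem 3,

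$$R_F(v)=\big(\sqrt{27/8}+o(1)\big)(1-v),\qquad(v\to1).$$

This is asymptotically about $1.84$ times $\delta_0$. For $v=0.99$, Theorem 2 with $r=0.0177$ gives $\delta>0.0172$, against $\delta_0<0.01$.
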